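\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Mean}{\mathsf M}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Leakage in the Estimation of Overspread Scattering Functions and the Floating Body of a Convex Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering function of an overspread radar target can be estimated without bias, but strong scatterers add to the error at weak ones. We ask at which points of the support $S$ a choice of sounding signal can make this leakage arbitrarily small.

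Let $d(\lambda)$ be the least area that a line through $\lambda$ cuts from $S$. If $S$ is compact and $d(\lambda)<2$, then in the absence of noise, periodically weighted delta trains make the leakage near $\lambda$ arbitrarily small. If $S$ is also convex and $d(\lambda)>2$, then the leakage is at least $1-2/d(\lambda)$ for every sounding signal with bounded short-time Fourier transform and every bounded linear receiver. For a convex support, the points of unavoidable leakage therefore form its floating body, apart from the undecided level $d=2$. This extends the clear area bound of Price and Hofstetter to convex regions without symmetry. In the noise-free discretized Gaussian model, the same level separates two statistical regimes. Below it, on a suitable grid, the number of soundings needed for a given relative accuracy does not depend on the dynamic range of the target. Above it, for convex $S$, that number grows at least quadratically, even if the weights are chosen adaptively.
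\end{abstract}

\section{Introduction}

A delay-Doppler radar transmits a signal $x$ and receives a superposition of its time-frequency shifts,
\begin{equation}\label{eq:channel}
y=\Phi\eta\triangleq\int_{\R^2}\eta(\lambda)\,\Pi(\lambda)x\,d\lambda,
\qquad \Pi(\tau,\nu)x(t)\triangleq e^{2\pi i\nu t}x(t-\tau).
\end{equation}
The \emph{spreading function} $\eta$ describes the target. We assume that it is supported in a known compact set $S$.%
\footnote{We write $|S|$ for area, $\one_S$ for the indicator function and $\inte S$ for the interior. A convex body is a compact convex set with nonempty interior.}
For a random target that is wide-sense stationary with uncorrelated scattering (WSSUS), $\eta$ has mean zero and $\E\,\eta(\lambda)\overline{\eta(\lambda')}=C(\lambda)\,\delta(\lambda-\lambda')$, where $C\ge0$ is the \emph{scattering function}.

The criterion of Kailath and Bello \cite{Kailath,Bello}, proved in \cite{KP,PW}, says that $\eta$ can be stably recovered from one echo if $|S|<1$, and not if $|S|>1$. Second-order statistics behave differently. Building on \cite{OPZ,PZsamp,PZid}, Pfander and Zheltov \cite{PZ} construct an unbiased estimator of $C$ for every compact $S$. They sound the target $J$ times with a train
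\begin{equation}\label{eq:train}
x(t)=\sum_{k\in\Z}c_{k\bmod L}\,\delta(t-kT),\qquad c\in\CC^L,
\end{equation}
and invert a linear system for the empirical covariance of the echo.

\subsection{Estimation problem}

The estimator of \cite{PZ} is presented as a generalization of the averaged periodogram $J^{-1}\sum_j|\eta^{(j)}(\lambda)|^2$. For Gaussian scatterers on a mesh, the periodogram has variance $C(\lambda)^2/J$. Its relative accuracy at a weak scatterer is thus unaffected by strong scatterers elsewhere.

When $|S|>1$, the two estimators have the same mean, but they cannot be the same random variable, because some nonzero spreading functions give no echo to the train \eqref{eq:train}. The error at one point then depends on the rest of the target. We ask: \emph{at which points of an overspread target can a sounding signal restore the accuracy of the periodogram?}

To make this precise, let $g$ be a Gaussian of unit norm. A \emph{sounding signal} is a tempered distribution $x$ with $\sup_w|\ip{x,\Pi(w)g}|<\infty$. This class contains all signals of finite energy, all bounded signals, and the trains \eqref{eq:train}. For such $x$, the map $\Phi\colon L^2(S)\to L^2(\R)$ is bounded (Section~\ref{sec:arbitrary}). The \emph{least leakage} at $\lambda\in S$ is
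\begin{equation}\label{eq:leak}
\ell_S(\lambda)\triangleq\inf_{x,\Omega,\Psi}\ \sup_{\eta\in L^2(S),\ \|\eta\|\le1}\|\Psi\Phi\eta-\eta\|_{L^2(\Omega)}^2 .
\end{equation}
The infimum is over sounding signals $x$, open neighborhoods $\Omega$ of $\lambda$, and bounded linear \emph{receivers} $\Psi\colon L^2(\R)\to L^2(\Omega)$. If the supremum in \eqref{eq:leak} equals $\eps$ and $C\le D$, then the covariance operator of $\Psi y-\eta$ on $\Omega$ has norm at most $\eps D$. Hence $\ell_S(\lambda)=0$ means that the periodogram near $\lambda$ can be imitated for any given strength $D$ of the other scatterers.

\subsection{Channel sounding and the clear area}

The answer depends on the \emph{half-plane depth}
\[
d_S(\lambda)\triangleq\min\bigl\{|S\cap H|:\ H\text{ a closed half-plane with }\lambda\in\partial H\bigr\}\le\tfrac12|S|.
\]
We prove in Theorems~\ref{thm:direct} and~\ref{thm:converse} that
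\begin{align}
\ell_S(\lambda)&=0&&\text{if $S$ is compact and }d_S(\lambda)<2,\label{eq:main1}\\
\ell_S(\lambda)&\ge1-2/d_S(\lambda)&&\text{if $S$ is a convex body and }d_S(\lambda)>2.\label{eq:main2}
\end{align}
For convex $S$, the set $\{d_S\ge2\}$ is the \emph{floating body} obtained by cutting off all caps of area two \cite{SW}.

The closest earlier result is due to Price and Hofstetter \cite{PH}. They showed that a convex region, symmetric about the origin, on which an ambiguity function is concentrated at the origin has area at most four. A version for several antennas is in \cite{AF}, and the optimization of signal and filter against clutter is studied in \cite{DH,Spafford}. When $S$ is symmetric about $\lambda$, the bound \eqref{eq:main2} is essentially that of \cite{PH}. In general their argument sees only the symmetric part $S\cap(2\lambda-S)$. At the centroid of a triangle, for example, it gives an obstruction above area $6$, whereas the threshold given by \eqref{eq:main1} and \eqref{eq:main2} is $9/2$.

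Most of our work goes into \eqref{eq:main2}. We follow the part of the spreading function that the echo does not reveal as the support grows through the dilates $tS$. An isoperimetric inequality in an annulus shows that, if the leakage at a deep point were small, this part would grow faster than the support itself.

\section{Theoretic results on leakage}

\subsection{Geometry of the support set}\label{sec:geometry}

A \emph{polygonal region} is a compact set bounded by finitely many disjoint simple closed polygons. For such a region $I$, with outer unit normal $n$, and a convex body $W$, put
\[
P_W(I)\triangleq\int_{\partial I}\sigma_W(n),\qquad \sigma_W(n)\triangleq\max_{p\in W}p\cdot n .
\]
We use two classical facts. The first is the Wulff inequality, a consequence of the Brunn--Minkowski inequality:
\begin{equation}\label{eq:wulff}
P_W(I)\ge2\sqrt{|I|\,|W|}.
\end{equation}
The second is the translative kinematic formula \cite{SchWeil}, in which $\chi$ is the Euler characteristic:
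\begin{equation}\label{eq:kin}
\int_{\R^2}\chi\bigl(I\cap(W+m)\bigr)\,dm=|I|+P_{-W}(I)+\chi(I)\,|W|.
\end{equation}
For convex $I$ both sides equal the area of $I+(-W)$, and both sides are additive in $I$.

Throughout this subsection, $S$ is a convex body with $0\in\inte S$, and $d=d_S(0)$. We consider parameters
\begin{equation}\label{eq:t}
\tfrac12<t<1,\qquad t(1-t)|S|\le\tfrac d2,\qquad s\triangleq t-\tfrac12,
\end{equation}
and the open set $U_t\triangleq\inte(tS)\setminus(t-1)S$. The removed \emph{core} $(t-1)S$ is a reflected copy of $S$. The following proof uses \eqref{eq:kin} in the manner of the integral-geometric proof of Bonnesen's inequality \cite{Santalo}.

\begin{lemma}\label{lem:cheeger}
Under \eqref{eq:t}, every polygonal region $I\subset U_t$ satisfies $|I|\le s\,P_S(I)$.
\end{lemma}

\begin{proof}
Put $W=sS$ and $W_m=W+m$. We must show $|I|\le P_W(I)$, and \eqref{eq:t} says that
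\begin{equation}\label{eq:W}
|W|\ge\tfrac14\bigl(|S|-2d\bigr).
\end{equation}
We may assume that $I$ is connected. The core lies in a single component of the complement of $I$. Filling a hole that does not contain the core keeps $I$ in $U_t$, increases its area and decreases $P_W(I)$. So $I$ is either a ring around the core or has no holes.

If $I$ is a ring, let its outer and inner boundaries enclose areas $a^2|S|$ and $b^2|S|$. Then $1-t\le b\le a\le t$, so $a-b\le2s$. Apply \eqref{eq:wulff} with $W$ to the outer boundary and with $-W$ to the inner one. This gives
\[
P_W(I)\ge2s(a+b)|S|\ge(a^2-b^2)|S|=|I|.
\]

Now let $I$ have no holes. If $|I|\le|W|$, then \eqref{eq:wulff} suffices, so assume $|I|>|W|$. No $W_m$ contains $\inte I$, and therefore $W_m\setminus\inte I$ has connected complement. Its Euler characteristic is thus its number of components, which we call $N(m)$. Apply \eqref{eq:kin} to a large square $Q$ and to $Q\setminus\inte I$, and subtract:
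\begin{equation}\label{eq:bonnesen}
|I|-P_W(I)+|W|=\int_{\R^2}\bigl(1-N(m)\bigr)\,dm .
\end{equation}
It remains to bound this integral by $|W|$.

Identify $\R^2$ with $\CC$. Let $\rho(\theta)=\max\{a:ae^{i\theta}\in S\}$ and $\check\rho(\theta)=\rho(\theta+\pi)$. For $m=ae^{i\theta}$ with $a\ge0$,
\begin{equation}\label{eq:radial}
W_m\cap\R e^{i\theta}=[a-s\check\rho(\theta),\,a+s\rho(\theta)]\,e^{i\theta},\qquad
U_t\cap\R_+e^{i\theta}=\bigl((1-t)\check\rho(\theta),\,t\rho(\theta)\bigr)\,e^{i\theta},
\end{equation}
where the second interval may be empty. Define
\[
X_+=\{ae^{i\theta}:\check\rho(\theta)<2a<\rho(\theta)\},\qquad
X_-=\{ae^{i\theta}:\rho(\theta)<2a<\check\rho(\theta)\}=-X_+ .
\]
The integrand in \eqref{eq:bonnesen} equals one on $M=\{m:W_m\subset\inte I\}$ and is nonpositive elsewhere, so we may assume $M\ne\emptyset$. We have $M\subset I$ because $0\in W$, and $M\subset X_+$ by \eqref{eq:radial}. Since $I$ is simply connected and misses $0$, it carries a continuous branch $\vartheta$ of the argument. Let $\theta_1=\inf_M\vartheta$ and $\theta_2=\sup_M\vartheta$.

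\emph{Claim. If $m=ae^{i\theta}\in X_-$ and $\theta_1<\theta<\theta_2$, then $N(m)\ge2$.}

By \eqref{eq:radial}, the segment $W_m\cap\R_+e^{i\theta}$ contains $U_t\cap\R_+e^{i\theta}$, and its endpoints lie outside $U_t$. In particular $N(m)\ge1$. Suppose that $N(m)=1$. Run through the segment outwards, and close it to a loop by a polygonal path in $W_m\setminus\inte I$.

In $\inte I$, the winding number of this loop is locally constant off the ray $\R_+e^{i\theta}$, and it increases by one when the ray is crossed counterclockwise. The function $\lfloor(\vartheta-\theta)/2\pi\rfloor$ behaves in the same way. As $\inte I$ is connected, the two differ by a constant off the ray. The winding number vanishes outside the convex set $W_m$. Hence
\begin{equation}\label{eq:floor}
\lfloor(\vartheta-\theta)/2\pi\rfloor\ \text{ is constant on }\ \inte I\setminus W_m .
\end{equation}

Choose $m_1\in M$ with $\vartheta(m_1)<\theta$, and note that $m_1\ne m$. We find a point $p_1\in W_{m_1}\setminus W_m$ with $\vartheta(p_1)<\theta$. If $\vartheta<\theta$ on all of $W_{m_1}$, any point of $W_{m_1}\setminus W_m$ will do. Otherwise $\vartheta$ takes the value $\theta$ on $W_{m_1}$. This compact convex set misses $0$, so $|\vartheta-\theta|<\pi$ on it, and there $\vartheta(p)-\theta$ has the sign of $\operatorname{Im}(pe^{-i\theta})$. This linear form is negative at $m_1$ and zero at $m$. Its minimizer $p_1$ on $W_{m_1}$ therefore lies outside $W_m$ and has $\vartheta(p_1)<\theta$.

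In the same way there is $p_2\in\inte I\setminus W_m$ with $\vartheta(p_2)>\theta$. This contradicts \eqref{eq:floor} and proves the claim.

If $\theta_2-\theta_1>2\pi$, the claim covers all of $X_-$, and the integral in \eqref{eq:bonnesen} is at most $|X_+|-|X_-|=0$. Otherwise, in polar coordinates, it is at most
\[
\frac18\int_{\theta_1}^{\theta_2}\bigl(\rho^2-\check\rho^2\bigr)\,d\theta=\frac14\bigl(f(\theta_1)-f(\theta_2)\bigr),
\qquad f(\theta)\triangleq\frac12\int_\theta^{\theta+\pi}\rho^2 .
\]
Here $f(\theta)$ is the area of $S$ on one side of a line through $0$, so $d\le f\le|S|-d$. By \eqref{eq:W}, the integral is at most $|W|$.
\end{proof}

\begin{corollary}\label{cor:growth}
Assume \eqref{eq:t}, and let $0<\delta<1-t$. Every compact set $X\subset tS\setminus(t-1)S$ satisfies
\[
|X+\delta S|\ge\Bigl(1+\frac{\delta}{s+\delta}\Bigr)|X|.
\]
\end{corollary}

\begin{proof}
Let $t+\delta<t'<1$. Then $t'$ also satisfies \eqref{eq:t}, and convexity gives $X+\delta S\subset U_{t'}$. Let $u\ge0$ be continuous and piecewise affine, with compact support in $U_{t'}$. Almost all its superlevel sets are polygonal regions, so Lemma~\ref{lem:cheeger} and the coarea formula give
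\[
\int u\le(t'-\tfrac12)\int\sigma_S(-\nabla u).
\]
By approximation in $W^{1,1}$, this holds for every Lipschitz $u\ge0$ with compact support in $U_{t'}$.

Take $u(p)=(1-\delta^{-1}\min\{a\ge0:p\in X+aS\})_+$. Then $u=1$ on $X$ and $\sigma_S(-\nabla u)\le1/\delta$ almost everywhere. Also $\nabla u=0$ almost everywhere on $X$ and outside $X+\delta S$. Thus $\delta|X|\le(t'-\frac12)(|X+\delta S|-|X|)$. Let $t'$ decrease to $t+\delta$.
\end{proof}

\subsection{Finite-dimensional Gabor frames}

Let $\omega=e^{2\pi i/L}$. For $\gamma=(a,b)\in\Z^2$ and $c,h\in\CC^L$, with indices taken modulo $L$, put
\[
(\pi(\gamma)c)_j\triangleq\omega^{bj}c_{j-a},\qquad V(\gamma)\triangleq\ip{\pi(\gamma)c,h}.
\]
Thus $V$ is the cross-ambiguity function of the weights $c$ and a filter $h$. We shall cancel $V$ on one side of a line and damp it exponentially on the other.

As in \cite{LPW}, we use Chebotar\"ev's theorem: for prime $L$, every square submatrix of $[\omega^{bj}]_{b,j=0}^{L-1}$ is invertible. The degeneration in the proof is the one associated with the staircase triangulation of a product of two simplices \cite{Sturmfels}.

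\begin{lemma}\label{lem:path}
Let $L$ be prime, let $A$ be even, and let $\gamma_0=(a_0,b_0)\in\Gamma\subset\{0,\dots,A-1\}\times\{0,\dots,L-1\}$. Let $\Gamma^-=\{(a,b)\in\Gamma:a\le a_0\}$, and let $n_a$ be the number of points of $\Gamma^-$ with first coordinate $a$. Suppose that
\begin{equation}\label{eq:count}
\sum_{0\le k<A/2}\max(n_{2k},n_{2k+1})\le L-A .
\end{equation}
Then for every $\eps>0$ there are $c,h\in\CC^L$ with $V(\gamma_0)=1$ and $\sum_{\gamma\in\Gamma\setminus\{\gamma_0\}}|V(\gamma)|^2\le\eps$.
\end{lemma}

\begin{proof}
Put $m_k=1+\max(n_{2k},n_{2k+1})$, and call $j-i$ the level of $(i,j)\in\Z^2$. Consider the path from $(0,0)$, with steps $(1,0)$ and $(0,1)$, whose levels are the pair $0,1$ repeated $m_0$ times, then the pair $2,3$ repeated $m_1$ times, and so on up to level $A-1$. It has $m_{\lfloor a/2\rfloor}>n_a$ points on level $a$. It ends at $(i^*,j^*)$, where by \eqref{eq:count}
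\[
j^*=\textstyle\sum_km_k+A/2-1\le L-1,\qquad i^*=j^*-(A-1)\le L-A .
\]

Every step introduces a new value of $i$ or of $j$. We can therefore choose integers $\alpha_i,\beta_j$ such that
\[
\phi(i,j)\triangleq\alpha_i+\beta_j+(j-i)^2,\qquad0\le i\le i^*,\quad0\le j\le j^*,
\]
vanishes on the path. If the path steps from $(i(j),j)$ to $(i(j),j+1)$, then $\phi(i,j+1)-\phi(i,j)=2(i(j)-i)$ for all $i$. So $\phi(i,\cdot)$ decreases strictly until it meets the path and increases strictly after leaving it. Hence $\phi>0$ off the path.

For the same reason, any nonzero numbers $w_{ij}$ on the path can be written as $w_{ij}=u_iv_j$, with $u_0=1$ and with $u_i,v_j$ Laurent monomials in $w$. For $q\ne0$, set $c_i=q^{\alpha_i}u_i$ for $0\le i\le i^*$ and $\overline{h_j}=q^{\beta_j}v_j$ for $0\le j\le j^*$. Set all other entries to zero. Since $i^*\le L-A$, no index wraps around when $0\le a<A$, and
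\[
F_{a,b}(q,w)\triangleq q^{a^2}V(a,b)=\sum_{j-i=a}q^{\phi(i,j)}u_iv_j\,\omega^{bj}.
\]

The map $F=(F_\gamma)_{\gamma\in\Gamma^-}$ extends holomorphically to $q=0$. There it is linear in $w$ and block diagonal, and the block of level $a$ is an $n_a\times m_{\lfloor a/2\rfloor}$ submatrix of $[\omega^{bj}]$. By Chebotar\"ev's theorem, each block has full row rank even after any one column is deleted. So $F(0,\cdot)$ is onto, and its kernel contains a vector $w^0$ with no zero entry.

The implicit function theorem at $(0,w^0)$ gives, for small $q\ne0$, a vector $w$ with $F_{\gamma_0}=q^{a_0^2+1}$ and with $F_\gamma=0$ for the other $\gamma\in\Gamma^-$. After dividing $c$ by $q$, we have $V(\gamma_0)=1$ and $V=0$ on $\Gamma^-\setminus\{\gamma_0\}$.

Finally, for $z>0$, replace $c_i$ by $z^{-i}c_i$ and $h_j$ by $z^{j-a_0}h_j$. On $\Gamma$ this multiplies $V(a,b)$ by $z^{a-a_0}$. The values on $\Gamma^-$ are unchanged, and the others tend to zero as $z\to0$.
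\end{proof}

\begin{proposition}\label{prop:finite}
Let $S$ be compact, with $0\in S$ and $d_S(0)<2$. For every sufficiently large prime $L$ and every $\eps>0$, there are $c,h\in\CC^L$ with
\[
V(0)=1,\qquad\sum_{0\ne\gamma\in\Z^2\cap\sqrt L\,S}|V(\gamma)|^2\le\eps .
\]
\end{proposition}

\begin{proof}
The area cut off by a line through $0$ is continuous in its direction. Hence there is $U\in SL_2(\Z)$ such that $S^-=US\cap\{\tau\le0\}$ has area less than two.

Let $L$ be an odd prime. Up to phase factors, conjugation by the unitary discrete Fourier transform sends $\pi(a,b)$ to $\pi(b,-a)$, and conjugation by the diagonal matrix with entries $\omega^{(L+1)j^2/2}$ sends it to $\pi(a,a+b)$. These two substitutions generate $SL_2(\Z)$. Replacing $h$ by a time-frequency shift of itself translates $|V|$. It therefore suffices to apply Lemma~\ref{lem:path} to an integer translate $\Gamma$ of $\Z^2\cap\sqrt L\,US$, with $\gamma_0$ the image of $0$ and $A=O(\sqrt L)$.

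The sum in \eqref{eq:count} is at most the number of rectangles $[2k,2k+2)\times[b,b+1)$ that meet $\Gamma^-$. These are disjoint, have area two, and lie within distance three of $\gamma_0+\sqrt L\,S^-$. As $S^-$ is compact, their number is at most $(|S^-|/2+o(1))L$. Thus \eqref{eq:count} holds for large $L$.
\end{proof}

\subsection{Zak transform and suppression of leakage}

The product $\Pi(\alpha)\Pi(\lambda)$ is a unimodular multiple of $\Pi(\lambda+\alpha)$. For every sounding signal we therefore have
\begin{equation}\label{eq:cov}
\Pi(\alpha)\Phi=\Phi\,\mathcal T_\alpha,
\end{equation}
where the unitary operator $\mathcal T_\alpha$ multiplies by a unimodular function and then translates by $\alpha$. A receiver can apply $\Pi(\lambda)^*$ to the echo, so we may always move the point of interest $\lambda$ to the origin.

For the train \eqref{eq:train}, put $B=1/(LT)$ and
\begin{equation}\label{eq:Gamma}
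\Gamma\triangleq\{(a,b)\in\Z^2:\lambda+(aT,bB)\in S\}.
\end{equation}

\begin{lemma}\label{lem:zak}
Let $S$ be compact and $\lambda\in S$. There is a neighborhood $\Omega$ of $\lambda$, depending only on $S,\lambda,T,L$, with the following property. For all $c,h\in\CC^L$, the train \eqref{eq:train} has a receiver on $\Omega$ for which the supremum in \eqref{eq:leak} is at most
\[
|V(0)-1|^2+\sum_{\gamma\in\Gamma\setminus\{0\}}|V(\gamma)|^2 .
\]
\end{lemma}

\begin{proof}
Take $\lambda=0$. We recall the Zak transform identity of \cite{PW,PZ}. For $(\tau,\nu)\in R=[-\frac T2,\frac T2)\times[-\frac B2,\frac B2)$, define the patches
\[
\eta_{(a,b)}(\tau,\nu)=e^{2\pi i(\nu+bB)\tau}\eta(\tau+aT,\nu+bB).
\]
Substituting \eqref{eq:train} into \eqref{eq:channel} gives
\[
y(\tau+jT)=\sum_\gamma(\pi(\gamma)c)_j\int_{-B/2}^{B/2}\eta_\gamma(\tau,\nu)\,e^{2\pi i\nu jT}d\nu,\qquad j\in\Z .
\]
Put $Z_p(\tau,\nu)=B^{-1}\sum_{j\equiv p\bmod L}y(\tau+jT)e^{-2\pi i\nu jT}$ and $Z=(Z_p)_{p=0}^{L-1}$. The map $y\mapsto Z$ is bounded from $L^2(\R)$ to $L^2(R)^L$. Summing the Fourier series in each residue class yields
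\begin{equation}\label{eq:zak}
Z(\tau,\nu)=\sum_\gamma\eta_\gamma(\tau,\nu)\,\pi(\gamma)c .
\end{equation}
Since $S$ is compact, there is a disc $\Omega\subset R$ about $0$ on which only the patches with $\gamma\in\Gamma$ can be nonzero. Define $\Psi y(\tau,\nu)=e^{-2\pi i\nu\tau}\ip{Z(\tau,\nu),h}$ on $\Omega$. There
\[
|\Psi y-\eta|=\Bigl|(V(0)-1)\,\eta_0+\sum_{\gamma\in\Gamma\setminus\{0\}}V(\gamma)\,\eta_\gamma\Bigr|.
\]
Apply the Cauchy--Schwarz inequality and integrate over $\Omega$.
\end{proof}

Combining Proposition~\ref{prop:finite} with Lemma~\ref{lem:zak} for $T=B=L^{-1/2}$ proves \eqref{eq:main1}, in the following form.

\begin{theorem}\label{thm:direct}
Let $S$ be compact, and let $\lambda\in S$ have $d_S(\lambda)<2$. Then $\ell_S(\lambda)=0$. For every sufficiently large prime $L$, this infimum is approached on one fixed neighborhood of $\lambda$ by trains \eqref{eq:train} of period $L$ and spacing $T=L^{-1/2}$.
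\end{theorem}

\subsection{Arbitrary sounding signals}\label{sec:arbitrary}

Fix a sounding signal $x$. For $z=(z_1,z_2)\in\R^2$, put $e_z(\tau,\nu)=e^{2\pi i(\tau z_2-\nu z_1)}$ and $g_z=\Pi(z)g$. Since $\Pi(w)\Pi(\lambda)\Pi(w)^*=e_w(\lambda)\Pi(\lambda)$, we have
\begin{equation}\label{eq:kernel}
\ip{\Phi(\psi e_z),g_w}=\int\psi\,u_w\,e_{z-w},\qquad u_w(\lambda)\triangleq\ip{\Pi(w)^*x,\Pi(\lambda)^*g}.
\end{equation}
For every Schwartz function $f$,
\[
|\ip{\Pi(w)^*x,f}|\le\sup_z|\ip{x,g_z}|\int|\ip{f,g_z}|\,dz.
\]
So $u_w$ and each of its derivatives are bounded on bounded sets, uniformly in $w$. For $\psi\in C_c^\infty$, integration by parts gives
\begin{equation}\label{eq:decay}
|\ip{\Phi(\psi e_z),g_w}|\le C_\psi(1+|z-w|)^{-3}.
\end{equation}
By Plancherel's theorem, Young's inequality and the identity $\|y\|^2=\int|\ip{y,g_w}|^2dw$, the map $\eta\mapsto\Phi(\psi\eta)$ is bounded on $L^2$. Hence $\Phi_E\triangleq\Phi\one_E\colon L^2(\R^2)\to L^2(\R)$ is bounded for every compact $E$.

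Fix $\kappa>0$, and define
\[
Y_E\triangleq(\Phi_E\Phi_E^*+\kappa)^{-1},\qquad K_E\triangleq\one_E-\Phi_E^*Y_E\Phi_E .
\]
The operator $K_E$ is the error covariance of the best linear estimate of $\eta$ when $C=\one_E$ and the echo contains white noise of level $\kappa$. Completing the square gives
\begin{equation}\label{eq:var}
\ip{K_E\eta,\eta}=\min_{h\in L^2(\R)}\bigl\{\|\one_E\eta-\Phi_E^*h\|^2+\kappa\|h\|^2\bigr\}.
\end{equation}
In particular, $0\le K_E\le\one_E$, and $K_E\le K_{E'}$ if $E\subset E'$.

The next lemma extracts a pointwise error density from $K_E$. Its last step is the double counting used in proofs of density theorems \cite{RS,NO}.

\begin{lemma}\label{lem:density}
To each compact $E$ one can assign a Borel function $0\le k_E\le\one_E$ with the following properties.
\begin{enumerate}
\item[(a)] If $E+\alpha\subset E'$, then $k_E(\mu)\le k_{E'}(\mu+\alpha)$ for all $\mu$.
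\item[(b)] If the supremum in \eqref{eq:leak} equals $\eps_0$ for a receiver $\Psi$ on $\Omega$, then $k_S\le\eps_0+\kappa\|\Psi\|^2$ on $\Omega$.
\item[(c)] The number $r(E)\triangleq|E|-\int k_E$ is at most one, and $r(E)\le r(E')$ if $E\subset E'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a bounded measurable function on $\R^2$, let $\Mean$ be the limit of its averages over the discs $\{|z|\le n\}$ along a fixed free ultrafilter. This is a positive translation invariant linear functional. The form
\[
(\eta,\zeta)\mapsto\Mean_z\ip{K_E(e_z\eta),e_z\zeta}
\]
defines an operator on $L^2(\R^2)$ that commutes with multiplication by every $e_z$. It is therefore multiplication by a function $k_E$ with $0\le k_E\le\one_E$ almost everywhere. We define $k_E(\mu)$ at every point as the upper limit of the averages over shrinking discs about $\mu$. Inequalities between these functions that hold almost everywhere on an open set then hold everywhere on it.

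(a) By \eqref{eq:cov}, $K_{E+\alpha}=\mathcal T_\alpha K_E\mathcal T_\alpha^*$. The operator $\mathcal T_\alpha$ commutes with multiplication by $e_z$ up to a unimodular constant. So $k_E(\mu)=k_{E+\alpha}(\mu+\alpha)$, and $k_{E+\alpha}\le k_{E'}$ by \eqref{eq:var}.

(b) For $\eta\in L^2(\Omega)$, take $h=\Psi^*\eta$ in \eqref{eq:var}. The operator $\Psi\Phi_S-\one_{\Omega\cap S}$ and its adjoint both have squared norm $\eps_0$. Thus $\ip{K_S\eta,\eta}\le(\eps_0+\kappa\|\Psi\|^2)\|\eta\|^2$. Apply this to $e_z\eta$ and average over $z$.

(c) Put $v_z=\Phi(\one_Ee_z)$, so that $r(E)=\Mean_z\ip{Y_Ev_z,v_z}$. The kernel $G(z,w)=\ip{v_z,g_w}\ip{Y_Eg_w,v_z}$ satisfies
\[
\int G(z,w)\,dw=\ip{Y_Ev_z,v_z},\qquad
\int G(z,w)\,dz=\ip{\Phi_E\Phi_E^*Y_Eg_w,g_w}=1-\kappa\ip{Y_Eg_w,g_w}.
\]
Both factors of $G$ are bounded in $L^2$ in either variable, uniformly in the other.

Write $\one_E=\psi+\psi'$, with $\psi\in C_c^\infty$, with $\|\psi'\|_2$ small, and with supports in a fixed bounded set. The contribution of $\psi$ to $\ip{v_z,g_w}$ obeys \eqref{eq:decay}. The contribution of $\psi'$ has norm $O(\|\psi'\|_2)$ in $L^2(dz)$ by \eqref{eq:kernel} and Plancherel's theorem, and in $L^2(dw)$ by the boundedness of $\Phi$. Consequently the integral of $|G|$ over $|z-w|>\varrho$, in either variable, tends to zero as $\varrho\to\infty$, uniformly in the other variable.

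The integral of $|G|$ over the pairs with exactly one of $z,w$ in the disc of radius $n$ is therefore $o(n^2)$. So the two marginals of $G$ have the same mean, that is,
\[
r(E)=1-\kappa\,\Mean_w\ip{Y_Eg_w,g_w}.
\]
The operator $Y_E$ is positive and decreases as $E$ grows. This proves (c).
\end{proof}

We can now prove \eqref{eq:main2}.

\begin{theorem}\label{thm:converse}
Let $S$ be a convex body, and let $\lambda\in S$ have $d_S(\lambda)>2$. Then $\ell_S(\lambda)\ge1-2/d_S(\lambda)$.
\end{theorem}

\begin{proof}
Take $\lambda=0$ and $d=d_S(0)$. Since $d>0$, we have $0\in\inte S$. Fix $x$ and $\kappa$, and put $\eps=k_S(0)$. By Lemma~\ref{lem:density}(b), and because $\kappa$ is arbitrary, it suffices to prove $\eps\ge1-2/d$.

Let $t$ and $s$ satisfy \eqref{eq:t}, and let $0<\delta<1-t$. For $0<v<1$, put
\[
I_v=\{k_{tS}>v\}\subset tS,\qquad I_v'=\{k_{(t+\delta)S}>v\}.
\]
By convexity and Lemma~\ref{lem:density}(a), $I_v'\supset I_v+\delta S$. In particular $I_v'\supset(1+\delta/t)I_v$, so
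\begin{equation}\label{eq:slow}
|I_v'|-|I_v|\ge\frac{2\delta}t\,|I_v| .
\end{equation}

If $\mu\in(t-1)S$, then $tS-\mu\subset S$, and so $k_{tS}(\mu)\le k_S(0)=\eps$. For $v\ge\eps$, the set $I_v$ therefore misses the core. Applying Corollary~\ref{cor:growth} to its compact subsets gives the faster growth
\begin{equation}\label{eq:fast}
|I_v'|-|I_v|\ge\frac{\delta}{s+\delta}\,|I_v|,\qquad v\ge\eps .
\end{equation}

On the other hand, Lemma~\ref{lem:density}(c) gives
\[
\int_0^1\bigl(|I_v'|-|I_v|\bigr)\,dv\le\bigl((t+\delta)^2-t^2\bigr)|S|,
\qquad\int_0^1|I_v|\,dv\ge t^2|S|-1 .
\]
Insert \eqref{eq:slow} for $v<\eps$ and \eqref{eq:fast} for $v\ge\eps$ into the first inequality. Multiply by $s/\delta$ and let $\delta\to0$. Using $t-2s=1-t$ and $|I_v|\le t^2|S|$, we obtain
\[
2st|S|\ \ge\ \int_0^1|I_v|\,dv-\frac{1-t}{t}\int_0^\eps|I_v|\,dv\ \ge\ t^2|S|-1-\eps\,t(1-t)|S| .
\]
Equivalently, $(1-\eps)\,t(1-t)|S|\le1$. Since $0<d\le|S|/2$, we can choose $t$ in \eqref{eq:t} with $t(1-t)|S|$ arbitrarily close to $d/2$. Hence $(1-\eps)\,d\le2$.
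\end{proof}

\begin{corollary}\label{cor:sidelobes}
Let $S$ be a convex body and $\lambda\in S$. For any $T$ and $L$, let $\Gamma$ be given by \eqref{eq:Gamma}. Then all $c,h\in\CC^L$ satisfy
\[
\sum_{\gamma\in\Gamma}|\ip{\pi(\gamma)c,h}|^2\ge\frac{d_S(\lambda)}2\,|\ip{c,h}|^2 .
\]
\end{corollary}

\begin{proof}
We may assume $d_S(\lambda)>2$ and $V(0)\ne0$. Minimizing the bound of Lemma~\ref{lem:zak} over scalar multiples of $h$ gives $\ell_S(\lambda)\le1-|V(0)|^2/\sum_\Gamma|V|^2$. Now apply Theorem~\ref{thm:converse}.
\end{proof}

\begin{remark}
Convexity cannot be dropped. Remove from a large disc about $0$ small open discs around the nonzero points of $\Z^2$. The depth of $0$ remains large, but Lemma~\ref{lem:zak} with $T=L=1$ gives $\ell_S(0)=0$.
\end{remark}

\begin{remark}
Both theorems have relatives in the Waring problem for polynomials. The factor one half in the count for Proposition~\ref{prop:finite} parallels De Paris' asymptotic formula for the maximal rank of ternary forms \cite{DeParis}. The idea that a kernel confined to a small region must grow too fast appears, in the form of Macaulay's growth bound, in the work of Buczy\'nska and Buczy\'nski on the border rank of monomials \cite{BB}. Forms in three variables correspond to a triangle. Here Lemma~\ref{lem:cheeger} supplies the growth bound for every convex body.
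\end{remark}

\section{Scattering function estimation}

We turn to the noise-free discretized Gaussian model of \cite{PZ}. Fix $\lambda\in S$ and a grid $(T,L)$, and let $\Gamma$ be as in \eqref{eq:Gamma}. Following \eqref{eq:zak}, the part of the $j$-th echo that involves the scatterer at $\lambda$ is
\begin{equation}\label{eq:model}
Z^{(j)}=\sum_{\gamma\in\Gamma}\eta^{(j)}_\gamma\,\pi(\gamma)c^{(j)},\qquad\eta_\gamma^{(j)}\sim\mathcal{CN}(0,C_\gamma)\ \text{ independent},\quad j=1,\dots,J.
\end{equation}
We wish to estimate $C_0=C(\lambda)$. For a known bound $D\ge2$ on the dynamic range, define the minimax relative error
\[
\mathcal R(J,D)\triangleq\inf\ \sup_{1\le C_\gamma\le D}\ \E\bigl(\widehat C/C_0-1\bigr)^2 .
\]
The infimum is over all estimators $\widehat C$ and all measurable rules that choose $c^{(j)}\in\CC^L$ from the earlier echoes.

\subsection{Estimator construction}

Suppose that $d_S(\lambda)<2$. Take $L$ and $T$ as in Theorem~\ref{thm:direct}, and let $\eps>0$. Proposition~\ref{prop:finite} provides $c,h$ with $V(0)=1$ and $\sum_{\Gamma\setminus\{0\}}|V|^2\le\eps/D$. Use these weights in every sounding, and form the nonnegative estimator
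\begin{equation}\label{eq:est}
\widehat C\triangleq\frac1J\sum_{j=1}^J|\ip{Z^{(j)},h}|^2 .
\end{equation}

\subsection{Bias-variance analysis}

\begin{theorem}\label{thm:stat}
In the model \eqref{eq:model}, the following hold for all $J\ge1$ and $D\ge2$.
\begin{enumerate}
\item[(a)] If $S$ is compact and $d_S(\lambda)<2$, then $\mathcal R(J,D)\le1/J$ on a grid that depends only on $S$ and $\lambda$.
\item[(b)] If $S$ is a convex body and $d=d_S(\lambda)>2$, then on every grid
\[
\mathcal R(J,D)\ge\frac1{32}\min\Bigl\{1,\ \frac{\bigl(1+(d/2-1)D\bigr)^2}{J}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The summands in \eqref{eq:est} are independent exponential variables. Their mean $\sum_\gamma|V(\gamma)|^2C_\gamma$ lies between $C_0$ and $(1+\eps)C_0$. The relative bias is thus at most $\eps$, and the relative variance is at most $(1+\eps)^2/J$. Let $\eps\to0$.

(b) Put $\Lambda=1+(d/2-1)D$ and $u=\min\{1,\Lambda/\sqrt J\}$. Consider two targets with $C_\gamma=D$ for $\gamma\ne0$, the first with $C_0=1$ and the second with $C_0=1+u$. For weights $c$, let their echo covariances be $\Sigma$ and $\Sigma+u\,cc^*$.

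Corollary~\ref{cor:sidelobes} says that $\Sigma\ge\Lambda\,cc^*$. So $c$ lies in the range of $\Sigma$, and $q\triangleq u\,c^*\Sigma^+c\le u/\Lambda$, where $\Sigma^+$ is the pseudoinverse. The Kullback--Leibler divergence of the second echo law from the first is
\[
q-\log(1+q)\le\frac{q^2}2\le\frac1{2J}.
\]
This holds for every $c$. By the chain rule, the laws $\mathbb P_0,\mathbb P_1$ of all the data under any adaptive rule have divergence at most $1/2$. By Pinsker's inequality, $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/2$.

Since $(\widehat C-1)^2+(\widehat C-1-u)^2\ge u^2/2$, one of the two mean square errors is at least $u^2/8$. Divide by $C_0^2\le4$.
\end{proof}

\begin{remark}
Suppose that the points of $\Gamma$ are distinct modulo $L$. For almost every fixed $c$, the estimator of \cite{PZ} is an unbiased average of a fixed quadratic form in the $Z^{(j)}$, so its variance is $O(D^2/J)$. The estimator $\widehat C=0$ has relative error one. For a fixed support and such a grid, the order $\min\{1,D^2/J\}$ in (b) is therefore exact.
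\end{remark}

\section{Test supports}

\begin{enumerate}
\item \emph{Supports of area less than four.} If $S$ is compact and $|S|<4$, then $d_S<2$ everywhere, so $\ell_S=0$ on all of $S$. By compactness, finitely many of the neighborhoods in Theorem~\ref{thm:direct} cover $S$. The number of trains needed does not depend on the prescribed leakage. This case includes the box of area three used in the simulations of \cite{PZ}.

\item \emph{Symmetric convex supports.} The center has depth $|S|/2$, so the threshold there is area four for every such shape. For a disc, this is more than an ambiguity function supported on a lattice of covolume one can clear. Every such lattice has a nonzero point in the closed centered disc of area $2\pi/\sqrt3\approx3.63$.

\item \emph{General convex supports.} The centroid has depth at least $\frac49|S|$ \cite{Grunbaum}. Every convex body with $|S|>9/2$ therefore has leakage at least $1-9/(2|S|)$ at its centroid. In a triangle, every point has a barycentric coordinate of at least $1/3$, and hence depth at most $\frac49|S|$. So the constant $9/2$ cannot be lowered. It is also the constant in Ehrhart's extension of Minkowski's lattice point theorem \cite{Ehrhart}.

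\item \emph{The box $[0,T_{\max}]\times[0,B_{\max}]$.} Let $u=\min(\tau,T_{\max}-\tau)$ and $v=\min(\nu,B_{\max}-\nu)$. Every line through $(\tau,\nu)$ halves the $2u\times2v$ rectangle centered there, and one such line cuts off a corner of area $2uv$. Thus $d_S(\tau,\nu)=2uv$. Leakage can be made arbitrarily small where $uv<1$, and it is at least $1-1/(uv)$ where $uv>1$. For $|S|\ge4$, the first region has area $4+4\log(|S|/4)$.
\end{enumerate}

\section{Conclusion}

A scattering function with compact support can always be identified, but the geometry of the support decides where weak scatterers can be protected from strong ones. For a convex support, leakage can be made arbitrarily small at depth less than two, and it cannot at depth greater than two. In the second case, adaptive weights and nonlinear estimators do not remove the quadratic cost of dynamic range in the discretized model.

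We have not decided the level $d_S=2$, nor found the exact value of $\ell_S$ inside the floating body. The weights in Lemma~\ref{lem:path} vary over many orders of magnitude, and the positive results make no claim about performance in noise.

\begin{thebibliography}{99}
\bibitem{Kailath} T. Kailath, ``Measurements on time-variant communication channels,'' \emph{IRE Trans. Inform. Theory}, vol.~8, 1962.
\bibitem{Bello} P. A. Bello, ``Measurement of random time-variant linear channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~15, 1969.
\bibitem{KP} W. Kozek and G. E. Pfander, ``Identification of operators with bandlimited symbols,'' \emph{SIAM J. Math. Anal.}, vol.~37, 2005.
\bibitem{PW} G. E. Pfander and D. F. Walnut, ``Measurement of time-variant linear channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, 2006; and ``Sampling and reconstruction of operators,'' arXiv:1503.00628.
\bibitem{OPZ} O. Oktay, G. E. Pfander, and P. Zheltov, ``Reconstruction and estimation of scattering functions of overspread radar targets,'' arXiv:1106.5346.
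\bibitem{PZsamp} G. E. Pfander and P. Zheltov, ``Sampling of stochastic operators,'' arXiv:1505.02799.
\bibitem{PZid} G. E. Pfander and P. Zheltov, ``Identification of stochastic operators,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~36, 2014.
\bibitem{PZ} G. E. Pfander and P. Zheltov, ``Estimation of overspread scattering functions,'' arXiv:1405.2475.
\bibitem{SW} C. Sch\"utt and E. Werner, ``The convex floating body,'' \emph{Math. Scand.}, vol.~66, 1990.
\bibitem{PH} R. Price and E. M. Hofstetter, ``Bounds on the volume and height distributions of the ambiguity function,'' \emph{IEEE Trans. Inform. Theory}, vol.~11, 1965.
\bibitem{AF} Y. I. Abramovich and G. J. Frazer, ``Bounds on the volume and height distributions for the MIMO radar ambiguity function,'' \emph{IEEE Signal Process. Lett.}, vol.~15, 2008.
\bibitem{DH} D. F. DeLong and E. M. Hofstetter, ``On the design of optimum radar waveforms for clutter rejection,'' \emph{IEEE Trans. Inform. Theory}, vol.~13, 1967.
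\bibitem{Spafford} L. J. Spafford, ``Optimum radar signal processing in clutter,'' \emph{IEEE Trans. Inform. Theory}, vol.~14, 1968.
\bibitem{SchWeil} R. Schneider and W. Weil, \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{Santalo} L. A. Santal\'o, \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.
\bibitem{LPW} J. Lawrence, G. E. Pfander, and D. Walnut, ``Linear independence of Gabor systems in finite dimensional vector spaces,'' \emph{J. Fourier Anal. Appl.}, vol.~11, 2005.
\bibitem{Sturmfels} B. Sturmfels, \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.
\bibitem{RS} J. Ramanathan and T. Steger, ``Incompleteness of sparse coherent states,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~2, 1995.
\bibitem{NO} S. Nitzan and A. Olevskii, ``Revisiting Landau's density theorems for Paley--Wiener spaces,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~350, 2012.
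\bibitem{DeParis} A. De Paris, ``The asymptotic leading term for maximum rank of ternary forms of a given degree,'' \emph{Linear Algebra Appl.}, vol.~500, 2016.
\bibitem{BB} W. Buczy\'nska and J. Buczy\'nski, ``Apolarity, border rank, and multigraded Hilbert scheme,'' \emph{Duke Math. J.}, vol.~170, 2021.
\bibitem{Grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{Ehrhart} E. Ehrhart, ``Une g\'en\'eralisation du th\'eor\`eme de Minkowski,'' \emph{C. R. Acad. Sci. Paris}, vol.~240, 1955.
\end{thebibliography}

\end{document}
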